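# Unavoidable Spurious Eigenvalues and a Convergent Yee Scheme for Three-dimensional Maxwell's Equations with Strongly Coupled Pasteur Media

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the chirality $\gamma$ of a Pasteur medium exceeds the critical value $\gamma_*$, the standard Yee discretization develops complex eigenvalues and eigenvalues that pass through zero. We ask which of these effects another discretization could avoid. For a homogeneous medium with $\gamma>\gamma_*$, every consistent translation-invariant scheme with a continuous symbol has spurious zero, infinite, or nonreal eigenvalues at some wave vector. Any two of these defects can be avoided, but not all three. The obstruction is a Chern number that jumps from $0$ to $\pm4$ at $\gamma_*$. Spectral convergence is nevertheless possible. On cubic meshes, for a crystal with a $C^2$ interface and a nonzero Bloch vector, we shift the magnetoelectric coupling by one mesh step. The eigenvalues then converge, with multiplicities and without pollution, for all $\gamma$ in an interval above $\gamma_*$. With one more nearest-neighbor term, they converge for all $\gamma>\gamma_*$, except possibly for an explicit value $\gamma_{**}$ and a sequence tending to it.

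**Key words.** Maxwell's equations, Pasteur media, Yee's scheme, indefinite matrix pair, Chern number, spectral convergence.

**AMS subject classifications.** 15A22, 65N06, 65N25, 78M20.

## 1 Introduction

A Pasteur medium is an isotropic material in which the electric and magnetic fields are coupled through a real chirality parameter $\gamma>0$. Let the medium occupy a periodic open set $\Omega\subset\mathbb R^3$ with indicator function $\chi$. Let the permittivity $\varepsilon$ be $\varepsilon_i>0$ inside $\Omega$ and $\varepsilon_o>0$ outside, and let the permeability be $1$. The source-free Maxwell's equations at frequency $\omega$ are

$$\nabla\times E=\iota\omega(H-\iota\gamma\chi E),\qquad \nabla\times H=-\iota\omega(\varepsilon E+\iota\gamma\chi H).\tag{1.1}$$

We seek Bloch solutions, which are multiplied by $\mathrm e^{2\pi\iota k\cdot a}$ under translation by a lattice vector $a$.

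With Yee's discrete curl $C$ [16], the discretization used in [6, 12, 14] is the generalized eigenvalue problem

$$\begin{bmatrix}C&0\\0&C^{\mathrm H}\end{bmatrix}\begin{bmatrix}E\\H\end{bmatrix}=\iota\omega\begin{bmatrix}\zeta_d&I\\-\varepsilon_d&-\xi_d\end{bmatrix}\begin{bmatrix}E\\H\end{bmatrix},\qquad \xi_d=-\zeta_d=\iota\gamma\chi_h.\tag{1.2}$$

Here $\varepsilon_d$ and $\chi_h$ are diagonal matrices of nodal values on a mesh of length $h$.

Chern et al. [6] treated the weakly coupled case $\gamma<\gamma_*:=\sqrt{\varepsilon_i}$, in which (1.2) is a definite problem. For $\gamma>\gamma_*$, Huang et al. [12] computed complex conjugate eigenvalues that arrive from infinity, collide near the origin, and create new ground states. Liang et al. [14] analyzed this bifurcation on a fixed mesh and traced it to Jordan blocks at infinity.

In a homogeneous medium, (1.1) has none of these features: for $\gamma\ne\gamma_*$, its four transverse waves have real, finite, nonzero frequencies. It is therefore natural to ask whether some better local scheme behaves in the same way, and whether any Yee scheme converges beyond $\gamma_*$. We prove the following for $\gamma>\gamma_*$.

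- **(a)** No consistent local scheme for the homogeneous medium is free of spurious zero, infinite, and nonreal eigenvalues at once. If it avoids the first two, it has purely imaginary eigenvalues (Theorem 3.1). Each defect can be the only one (Theorem 3.2).
- **(b)** With Yee's curl and an invertible Hermitian constitutive symbol, nonreal eigenvalues of the symbol are generic, even if spurious zeros are tolerated (Theorem 3.3).
- **(c)** For any shape of the medium, Yee's curl is unstable in time when combined with a bounded, boundedly invertible constitutive matrix that has a fixed consistent stencil inside the medium. Moreover, the resolvent of (1.2) grows at least like $1/h$ at every fixed frequency (Theorem 3.4).
- **(d)** Suppose that the mesh is cubic, $\partial\Omega$ is $C^2$, and the Bloch vector is nonzero. After $\xi_d$ and $\zeta_d$ are shifted by one mesh step, the eigenvalues converge for all $\gamma$ close enough to $\gamma_*$. With a penalty term, they converge for every $\gamma\neq\gamma_{**}:=\sqrt{2(\varepsilon_i+\varepsilon_o)}$ at which (1.1) is regular. Regularity can fail at most on a sequence tending to $\gamma_{**}$ (Theorems 4.1 and 4.2).

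The proof of (a) follows the Chern class proof of the Nielsen–Ninomiya theorem on lattice fermions [15, 8]. Bessho and Sato [2] showed how non-Hermitian lattice systems escape that theorem. The charge $\pm2$ of one circularly polarized band at zero frequency is also known; see, e.g., [17]. What is particular to Pasteur media is that the two positive-frequency charges cancel below $\gamma_*$ and add above it. The shifted curl in (d) is the lattice Chern–Simons kernel of Fröhlich and Marchetti [9], and Berruto et al. [1] proved a no-go theorem for parity-odd Chern–Simons actions.

In (d), the shift reduces the main difficulty to a scalar transmission problem with a sign-changing coefficient. For that problem we adapt the reflection argument of T-coercivity [3], with a term in the spirit of the ghost penalty [4]. Other convergent methods for the scalar problem are given in [5, 7]. We know of no earlier convergence theorem for Yee's scheme with $\gamma>\gamma_*$.

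**Notation.** $\iota=\sqrt{-1}$ and $\mathbb T^3=(\mathbb R/2\pi\mathbb Z)^3$. $X^{\mathrm H}$, $X^\dagger$, $\mathcal N(X)$ and $\mathcal R(X)$ are the adjoint, pseudoinverse, kernel and range of $X$. $[c]_\times$ is the matrix of $a\mapsto c\times a$. The letter $M$ denotes positive constants independent of $h$, and $\rightharpoonup$ denotes weak convergence.

## 2 Preliminaries

### 2.1 Discretization

The period lattice $\Lambda$ is a sublattice of $\mathbb Z^3$ of rank three. After scaling, this covers the simple, face-centered and body-centered cubic lattices. We assume that $k$ is not in the dual lattice $\Lambda^*$, which is the case $k\ne0$ of [14].

The grid is $h\mathbb Z^3$ with $1/h\in\mathbb N$, and it has $n$ nodes per cell. The nodes in $\Omega$ form the set $\mathcal D_i$, and the others form $\mathcal D_o$. All functions satisfy the Bloch condition, and all norms are taken over one cell. For a periodic set $X$ of nodes, $\|v\|_X^2=h^3\sum_{x\in X}|v(x)|^2$.

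Put $(S_\ell v)(x)=v(x+he_\ell)$, $C_\ell=(S_\ell-I)/h$, and

$$G=\begin{bmatrix}C_1\\C_2\\C_3\end{bmatrix},\qquad C=\begin{bmatrix}0&-C_3&C_2\\C_3&0&-C_1\\-C_2&C_1&0\end{bmatrix},\qquad S=\operatorname{diag}(S_1,S_2,S_3).$$

In the unknown $u=(E,\iota H)$, (1.1) reads $\mathcal Au=\omega\mathcal Bu$. Here $\mathcal B$ equals $b_i\otimes I_3$ in $\Omega$ and $b_o\otimes I_3$ outside, and

$$\mathcal A=\begin{bmatrix}0&\nabla\times\\ \nabla\times&0\end{bmatrix},\qquad b_i=\begin{bmatrix}\varepsilon_i&\gamma\\ \gamma&1\end{bmatrix},\qquad b_o=\begin{bmatrix}\varepsilon_o&0\\0&1\end{bmatrix}.$$

In the unknown $u=(E,\iota SH)$, (1.2) reads $A_hu=\omega B_h^{\rm std}u$, where

$$A_h=\begin{bmatrix}0&(SC)^{\mathrm H}\\SC&0\end{bmatrix},\qquad B_h^{\rm std}=\begin{bmatrix}\varepsilon_d&\gamma\chi_hS^{\mathrm H}\\ \gamma S\chi_h&I\end{bmatrix}.\tag{2.1}$$

The exponentials $\mathrm e^{\iota p\cdot x}$ with $p\in2\pi(k+\Lambda^*)$ and $hp\in(-\pi,\pi]^3$ form an orthogonal basis of the grid functions. On them $A_h$ acts as $h^{-1}A_Y(hp)$, where

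$$A_Y(\theta)=\begin{bmatrix}0&K^{\mathrm H}\\K&0\end{bmatrix},\qquad K=\operatorname{diag}(\mathrm e^{\iota\theta_\ell})[c]_\times,\qquad c_\ell=\mathrm e^{\iota\theta_\ell}-1.$$

Write $q=|c|^2=4\sum_\ell\sin^2(\theta_\ell/2)$ and $\Theta=\theta_1+\theta_2+\theta_3$.

**Lemma 2.1** (cf. [1]). *For $\theta\in\mathbb T^3\setminus\{0\}$, the matrix $K$ is normal, $Kc=0$, and its other eigenvalues are $\pm\sqrt q\,\mathrm e^{\iota\Theta/2}$. Hence $A_Y$ has the double eigenvalues $0,\pm\sqrt q$, and*

$$\mathcal N(A_Y)=\mathbb C^2\otimes c,\qquad \mathcal N(A_h)=\mathbb C^2\otimes\mathcal R(G).\tag{2.2}$$

*Proof.* From $\bar c_\ell=-\mathrm e^{-\iota\theta_\ell}c_\ell$ we get $K^{\mathrm H}=\mathrm e^{-\iota\Theta}K$ entry by entry. Thus $\mathrm e^{-\iota\Theta/2}K$ is Hermitian. Its trace is zero and its square is $K^{\mathrm H}K=qI-cc^{\mathrm H}$. ∎

### 2.2 Plane waves and their Chern numbers

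Let $\mathcal A(p)$ be the symbol of $\mathcal A$. For $p\ne0$ and $s,\sigma\in\{\pm1\}$, define the complex lines

$$L_s(p)=\{a\in\mathbb C^3:\iota p\times a=s|p|a\},\qquad U_{s\sigma}(p)=\{(a,\sigma\gamma_*a):a\in L_s(p)\}.$$

For $\gamma\ne\gamma_*$ and $u=(a,\sigma\gamma_*a)\in U_{s\sigma}(p)$, substitution gives

$$\mathcal A(p)u=\omega_{s\sigma}(p)(b_i\otimes I_3)u,\qquad \omega_{s\sigma}(p)=\frac{s|p|}{\gamma+\sigma\gamma_*},\qquad u^{\mathrm H}\mathcal A(p)u=2s\sigma\gamma_*|p||a|^2.\tag{2.3}$$

These four eigenvalues are simple, and the other two are zero.

We use two standard facts about complex vector bundles. The Chern number over a closed oriented surface is additive under direct sums. It vanishes if the bundle extends over a compact oriented three-manifold bounded by that surface.

On a sphere about the origin, $a\mapsto\Re a$ identifies $L_+$ with the tangent bundle, so $L_+$ has Chern number $\pm2$. The bundle $L_-=\overline{L_+}$ has the opposite Chern number. By (2.3), the positive-frequency waves form the bundle $L_+\oplus L_-$ when $\gamma<\gamma_*$, and $L_+\oplus L_+$ when $\gamma>\gamma_*$.

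### 2.3 Local schemes

A *local scheme* for the homogeneous medium $\Omega=\mathbb R^3$ is a pair of continuous maps $A,B:\mathbb T^3\to\mathbb C^{m\times m}$, not necessarily Hermitian. Its discrete frequencies are $\omega=z/h$, where $z$ is an eigenvalue of $(A(hp),B(hp))$. Any translation-invariant method with finite stencils and $m$ unknowns per mesh cell has such symbols, and they are trigonometric polynomials.

The scheme is *consistent* if it reproduces the four long waves. Precisely, there is an $m\times6$ matrix $J$ of rank six with the following property. For all $s,\sigma$, as $\theta\to0$, the pair $(A(\theta),B(\theta))$ has an eigenvalue

$$z_{s\sigma}(\theta)=\omega_{s\sigma}(\theta)+o(|\theta|)$$

with an eigenvector whose angle to $JU_{s\sigma}(\theta)$ tends to zero. By perturbation of simple eigenvalues, this holds whenever $m=6$, $A(\theta)=\mathcal A(\theta)+o(|\theta|)$ and $B(0)=b_i\otimes I_3$.

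We consider three properties, all of which the continuous symbol has for $\gamma\ne\gamma_*$.

- **(Z)** *No spurious zeros.* For some $r$, the root $z=0$ of $\det(A(\theta)-zB(\theta))$ has multiplicity exactly $r$ for $\theta\ne0$, and exactly $r+4$ for $\theta=0$.
- **(I)** *No infinite eigenvalues.* $B(\theta)$ is invertible for all $\theta$.
- **(R)** *No nonreal eigenvalues.* For all $\theta$, every finite eigenvalue is real.

Suppose that $A=A_Y$ and $B(0)=b_i\otimes I_3$. Then $r$ must be $2$. For $\theta\ne0$, the coefficient of $z^2$ in the determinant is $q^2$ times the determinant of the compression of $B(\theta)$ to $\mathcal N(A_Y)$. Therefore (Z) fails if and only if, for some $\theta\ne0$, there are vectors $v\ne0$ and $v'$ with

$$A_Y(\theta)v=0,\qquad B(\theta)v=A_Y(\theta)v'.\tag{2.4}$$

**Remark 2.1.** For $\gamma<\gamma_*$, the symbol of $B_h^{\rm std}$ is positive definite, so (2.1) has all three properties. For $\gamma>\gamma_*$ it violates (Z). Indeed, the determinant of the compression is

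$$\varepsilon_i-\gamma^2q^{-2}\Big|\sum_\ell|c_\ell|^2\mathrm e^{\iota\theta_\ell}\Big|^2.$$

This is negative at $(\pi,0,0)$ and positive at $(\pi/2,-\pi/2,0)$, and $\mathbb T^3\setminus\{0\}$ is connected.

## 3 Eigenstructure of local schemes

From now on, $\gamma>\gamma_*$.

### 3.1 The obstruction

**Theorem 3.1.** *Let $(A,B)$ be a consistent local scheme satisfying* (Z). *Let $\Gamma$ be a Jordan curve in $\mathbb C\cup\{\infty\}$ that coincides with the imaginary axis near $0$. Then $(A(\theta),B(\theta))$ has an eigenvalue on $\Gamma\setminus\{0\}$ for some $\theta$. Consequently:*

*(a) If* (I) *holds, some eigenvalue is nonzero and purely imaginary. For small $h$, the discrete homogeneous problem has at least $n/M$ eigenvalues with $|\Im\omega|\ge1/(Mh)$.*

*(b) If* (R) *holds, every point of $\mathbb R\cup\{\infty\}$ is an eigenvalue for some $\theta$.*

*In particular,* (Z), (I) *and* (R) *cannot all hold.*

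*Proof.* By (Z), each pair $(A(\theta),B(\theta))$ is regular. Its eigenvalues therefore depend continuously on $\theta$ in the Riemann sphere. So does the right deflating subspace of any group of eigenvalues that is separated from the rest.

Suppose that no eigenvalue lies on $\Gamma\setminus\{0\}$. Let $O$ be the component of the complement of $\Gamma$ that contains the small positive numbers. The small negative numbers lie in the other component. For $\theta\ne0$, let $V(\theta)$ be the deflating subspace of the eigenvalues in $O$. The multiplicity of zero is constant, so no eigenvalue enters or leaves $O$. Hence $V$ is a vector bundle over $\mathbb T^3\setminus\{0\}$. A small sphere $\Sigma$ about $0$ bounds the complement of a ball in $\mathbb T^3$, so $V$ has Chern number zero on $\Sigma$.

We now compute this number directly. Choose a closed disk about $z=0$ that contains no nonzero eigenvalue of $(A(0),B(0))$. For small $\theta\ne0$, the disk contains exactly $r+4$ eigenvalues. These are zero, with multiplicity $r$, and the four distinct numbers $z_{s\sigma}(\theta)$, which must be simple. Since $\gamma>\gamma_*$, (2.3) shows that those in $O$ are $z_{++}$ and $z_{+-}$. Thus

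$$V|_\Sigma=V_{++}\oplus V_{+-}\oplus V',$$

where $V_{+\sigma}$ is the eigenline of $z_{+\sigma}$, and $V'$ belongs to the eigenvalues in $O$ outside the disk.

The bundle $V'$ extends over the ball inside $\Sigma$, so it contributes zero. For small $\Sigma$, consistency makes the orthogonal projection from $V_{+\sigma}$ to $JU_{+\sigma}\cong L_+$ an isomorphism. Hence $V|_\Sigma$ has Chern number $\pm4$, a contradiction.

For (a), take $\Gamma=\iota\mathbb R\cup\{\infty\}$. By continuity, some eigenvalue has $|\Im z|\ge1/M$ on an open subset of $\mathbb T^3$. For small $h$, this set contains a fixed fraction of the $n$ points $hp$. For (b), given a nonzero $t\in\mathbb R\cup\{\infty\}$, take a curve that meets $\mathbb R\cup\{\infty\}$ only at $0$ and $t$. ∎

### 3.2 Sharpness

**Theorem 3.2.** *Any two of* (Z), (I), (R) *hold for some consistent Hermitian scheme with $m=6$ and finite real stencils.*

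*Proof.* **(Z) and (I).** Take $A=A_Y$ and $B=b_i\otimes I_3$. By Lemma 2.1, the pair splits into three $2\times2$ pairs, and

$$\det(A-zB)=(\varepsilon_i-\gamma^2)z^2\prod_{s=\pm1}\Big[(\varepsilon_i-\gamma^2)z^2+2s\gamma\sqrt q\cos\tfrac\Theta2\;z-q\Big].\tag{3.1}$$

Both properties follow.

**(Z) and (R).** Put $f=\prod_\ell\cos(\theta_\ell/2)$ and $\beta=\prod_\ell(1+\mathrm e^{\iota\theta_\ell})/2=f\mathrm e^{\iota\Theta/2}$. Take

$$A=A_Y,\qquad B=\begin{bmatrix}\varepsilon_i(I_3-cc^{\mathrm H})&\gamma\bar\beta I_3\\ \gamma\beta I_3&I_3\end{bmatrix}.$$

The same splitting gives

$$\det(A-zB)=\big[\varepsilon_i(1-q)-\gamma^2f^2\big]z^2\prod_{s=\pm1}\big[\varepsilon_iz^2-(s\sqrt q-\gamma fz)^2\big].$$

The first bracket is negative, because $f^2\ge1-q/4$ and $\gamma^2>\varepsilon_i$. The other brackets are products of real factors of degree at most one, and they do not vanish at $z=0$ when $\theta\ne0$.

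**(I) and (R).** Take the central differences $A(\theta)=\mathcal A(\sin\theta_1,\sin\theta_2,\sin\theta_3)$ with $B=b_i\otimes I_3$, and apply (2.3). ∎

**Remark 3.1.** The quadratics in (3.1) have nonreal roots exactly when $|\sin(\Theta/2)|>\gamma_*/\gamma$. There $q$ is bounded below and $|z|^2=q/(\gamma^2-\varepsilon_i)$. The nonreal frequencies of this scheme thus have size $1/h$, and they leave every bounded set as the mesh is refined. This is the scheme used in Section 4.

### 3.3 Schemes with Yee's curl

The third example gives up Yee's curl. If that curl is kept, (I) and (R) cannot hold together robustly. The proof uses the mechanism of Krein's stability theory; see [11].

**Theorem 3.3.** *Let $B$ be continuous, Hermitian and invertible on $\mathbb T^3$, with $B(0)=b_i\otimes I_3$. There are arbitrarily small constant Hermitian matrices $P$ such that the consistent scheme $(A_Y,B+qP)$ has a nonreal eigenvalue. Hence* (R) *fails on an open dense set of such symbols $B$, in the uniform norm.*

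*Proof.* Suppose that all eigenvalues are real for every small $P$. For $\theta\ne0$, equip the four-dimensional space $\mathcal R(A_Y)$ with the nondegenerate Hermitian form $[x,y]=y^{\mathrm H}A_Y^\dagger x$. Let $N(\theta)$ be the restriction of $A_YB^{-1}$ to this space. Its eigenvalues are eigenvalues of $(A_Y,B)$, and $[Nx,y]=y^{\mathrm H}B^{-1}x$.

We claim that no eigenvector $x$ of $N$ satisfies $[x,x]=0$. Otherwise, let $Nx=zx$, choose $y$ with $[x,y]=1$, and set

$$\Delta v=\iota\big([v,y]x-[v,x]y\big).$$

Then $\Delta x=\iota x$. The form $[\Delta v,w]$ is Hermitian, so it equals $w^{\mathrm H}Dv$ for a Hermitian matrix $D$. Replacing $B(\theta)^{-1}$ by $B(\theta)^{-1}+tD$ replaces $N$ by $N+t\Delta$, which has the eigenvalue $z+\iota t$. For small real $t$, this replacement is produced by a small $P$, since $q(\theta)>0$. This contradiction proves the claim.

Let $Z\subset\mathbb T^3\setminus\{0\}$ be the set where $N$ has four distinct eigenvalues and the signs of $[x,x]$ on the eigenvectors, ordered by eigenvalue, alternate. By (2.3), for small $\theta$ the increasing order is $z_{--},z_{-+},z_{++},z_{+-}$. The signs are $+,-,+,-$, because $[A_Yu,A_Yu]=u^{\mathrm H}A_Yu$. So $Z$ is nonempty, and it is open.

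It is also closed in $\mathbb T^3\setminus\{0\}$. If two adjacent eigenvalues merged at a limit point, the limiting eigenspace would contain unit vectors with $[x,x]\ge0\ge[y,y]$. Its unit sphere is connected, so it would contain a neutral eigenvector, contrary to the claim. If none merge, the claim shows that the signs persist.

Thus $Z=\mathbb T^3\setminus\{0\}$, and the largest eigenvalue defines a line bundle over $Z$. On a small sphere about $0$, this bundle is isomorphic to $L_+$. As in Theorem 3.1, that is impossible. Finally, the existence of a nonreal eigenvalue is an open condition. ∎

The next theorem concerns the finite matrices for a medium of any shape. It makes no assumption on how the interface is discretized.

**Theorem 3.4.** *Let $B(\theta)$ be a trigonometric polynomial with $B(0)=b_i\otimes I_3$. Let $B_h$ be uniformly bounded matrices that act by the stencil with symbol $B$ on all grid functions supported in the lattice translates of a fixed ball.*

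*(a) If $B_h^{-1}$ is uniformly bounded, then for every $t_0>0$,*

$$\sup_{|t|\le t_0}\|\exp(-\iota tB_h^{-1}A_h)\|\to\infty\qquad(h\to0).$$

*(b) If $(A_Y,B)$ violates* (Z)*, then for each fixed $\omega\in\mathbb C$ the smallest singular value of $A_h-\omega B_h$ is $O(h)$.*

*Both conclusions hold for $B_h^{\rm std}$ whenever $\Omega\ne\emptyset$.*

*Proof.* Choose a smooth $\varphi$ of unit norm with small support in the ball. For fixed $\theta$ and $v\in\mathbb C^6$, let $w_h(v)$ be the Bloch extension of $\varphi(x)\mathrm e^{\iota\theta\cdot x/h}v$. Then $\|w_h(v)\|\to|v|$, and

$$hA_hw_h(v)=w_h(A_Y(\theta)v)+O(h),\qquad B_hw_h(v)=w_h(B(\theta)v)+O(h).\tag{3.2}$$

(a) By (3.2), every $B(\theta)$ is invertible. Put $Q(\theta)=B(\theta)^{-1}A_Y(\theta)$. The matrices $hB_h^{-1}A_h$ are uniformly bounded and send $w_h(v)$ to $w_h(Qv)+O(h)$. Summing the exponential series gives, for each fixed real $t$,

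$$\liminf_{h\to0}\|\exp(-\iota thB_h^{-1}A_h)\|\ge\|\exp(-\iota tQ(\theta))\|.$$

By Theorem 3.1 and (2.4), some $Q(\theta)$ has a nonreal eigenvalue or a nontrivial Jordan block at zero. For this $\theta$, the right side is unbounded in $t\in\mathbb R$.

(b) Take $\theta,v,v'$ from (2.4), and write $v=a\otimes c$ with $a\in\mathbb C^2$. The Bloch extension $y_h$ of $a\otimes hG(\varphi\mathrm e^{\iota\theta\cdot x/h})$ lies in $\mathcal N(A_h)$ and equals $w_h(v)+O(h)$. By (3.2),

$$(A_h-\omega B_h)\big(y_h+\omega h\,w_h(v')\big)=\omega\,w_h(A_Yv'-Bv)+O(h)=O(h).$$

For $B_h^{\rm std}$, (Z) fails by Remark 2.1. Its inverse is uniformly bounded because its Schur complement is the diagonal matrix $\varepsilon_d-\gamma^2\chi_h$. ∎

## 4 A convergent scheme

In this section, $\partial\Omega$ is of class $C^2$. The grid is not fitted to it.

### 4.1 The shifted coupling

In (1.2), replace $\xi_d$ by $\xi_dS$ and $\zeta_d$ by $S^{\mathrm H}\zeta_d$. The constitutive matrix in (2.1) becomes

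$$B_h^0=\begin{bmatrix}\varepsilon_d&\gamma\chi_h\\ \gamma\chi_h&I\end{bmatrix}.$$

Choose a real matrix $W$ with $W^{\mathrm T}b_oW=I_2$ and $W^{\mathrm T}b_iW=\operatorname{diag}(\kappa_+,\kappa_-)$. Here $\kappa_+>0>\kappa_-$ solve

$$(\varepsilon_i-\kappa_\pm\varepsilon_o)(1-\kappa_\pm)=\gamma^2.$$

As $\gamma$ increases from $\gamma_*$ to $\infty$, the number $|\kappa_-|$ increases from $0$ to $\infty$. It equals $1$ at $\gamma_{**}=\sqrt{2(\varepsilon_i+\varepsilon_o)}$.

Write $u=(W\otimes I)(u_+,u_-)$. This change of variables diagonalizes $B_h^0$, and by (2.2) it preserves $\mathcal N(A_h)$. The purpose of the shift is to obtain both properties at once. For $\gamma\ne\gamma_{**}$, set

$$(X,Y,\alpha,\kappa)=\begin{cases}(\mathcal D_o,\ \mathcal D_i,\ 1,\ |\kappa_-|),&\gamma<\gamma_{**},\\ (\mathcal D_i,\ \mathcal D_o,\ \kappa_-,\ 1/|\kappa_-|),&\gamma>\gamma_{**},\end{cases}$$

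so that $0<\kappa<1$. Let

$$j(v)=h^3\sum_{\{x,y\}\subset X,\ |x-y|=h}|v(x)-v(y)|^2\le12\|v\|_X^2,$$

where pairs are counted modulo $\Lambda$. For a fixed $\tau\ge0$, define the Hermitian matrix $B_h^\tau$ by

$$\langle B_h^\tau u,u\rangle=\|u_+\|_{\mathcal D_o}^2+\kappa_+\|u_+\|_{\mathcal D_i}^2+\alpha\big(\|u_-\|_X^2+\tau j(u_-)-\kappa\|u_-\|_Y^2\big).\tag{4.1}$$

For $\tau=0$ this is the matrix $B_h^0$ above. For $\tau>0$ it also couples nearest neighbors.

### 4.2 Removing the trivial zero eigenvalues

Let $\Pi$ be the orthogonal projection of $L^2$ onto $\mathcal N(\mathcal A)$, the space of pairs of gradients, and let $R=\mathcal A^\dagger$. Define $\Pi_h$ and $R_h$ from $A_h$ in the same way. We identify grid functions isometrically with their trigonometric interpolants, and extend $\Pi_h,R_h,B_h^\tau$ by zero to $L^2$. Put

$$F(\omega)=I-\Pi+\Pi\mathcal B-\omega R\mathcal B,\qquad F_h(\omega)=I-\Pi_h+\Pi_hB_h^\tau-\omega R_hB_h^\tau.$$

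For $\omega\ne0$, on grid functions,

$$F_h(\omega)=(R_h-\omega^{-1}\Pi_h)(A_h-\omega B_h^\tau).\tag{4.2}$$

Hence $\det F_h(\omega)$ is a nonzero constant times $\omega^{-2n}\det(A_h-\omega B_h^\tau)$. The eigenvalues of $F_h$ are those of $(A_h,B_h^\tau)$ with the $2n$ trivial zeros removed.

The same factorization holds for $F$, because $R-\omega^{-1}\Pi$ maps the dual of the domain of $\mathcal A$ isomorphically onto $L^2$. So $F$ and (1.1) have the same nonzero eigenvalues and Jordan chains. We call the eigenvalues of $F$ and $F_h$ *nontrivial*. We call (1.1) *regular* if $F(\omega_0)$ is injective for some $\omega_0\in\mathbb C$.

**Lemma 4.1.** *As $h\to0$, $\Pi_h\to\Pi$ and $B_h^\tau\to\mathcal B$ strongly. Moreover, $R$ is compact and $\|R_hB_h^\tau-R\mathcal B\|\to0$.*

*Proof.* By Lemma 2.1, $\Pi_h$ and $R_h$ are Fourier multipliers with symbols $I-A_Y^2/q$ and $hA_Y/q$, evaluated at $hp$. For each $p$, these converge to the symbols of $\Pi$ and $R$. Also,

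$$h\,q(hp)^{-1/2}\le\frac{\pi}{2|p|},\qquad hp\in(-\pi,\pi]^3.\tag{4.3}$$

Hence $\Pi_h\to\Pi$ strongly, $R$ is compact, and $R_h\to R$ in norm.

The matrix entries of $\chi_h$ between fixed exponentials are Riemann sums for those of $\chi$. Both operators are orthogonal projections, so $\chi_h\to\chi$ strongly. The operator of the form $j$ is nonnegative and uniformly bounded, and $j=O(h^2)$ on each fixed exponential. It therefore tends strongly to zero, and $B_h^\tau\to\mathcal B$ strongly.

Finally, $\|R(B_h^\tau-\mathcal B)\|=\|(B_h^\tau-\mathcal B)R\|\to0$ by compactness of $R$. ∎

### 4.3 Stability on the null space

The main estimate extends a discrete potential across the staircase interface with almost no gain of energy. Its proof is given in the Appendix.

**Lemma 4.2.** *There is a constant $M_0$, depending only on $\Omega$, with the following properties.*

*(a) For small $h$, every scalar grid function $\phi$ has an extension $\mathcal E_h\phi$ with $G\mathcal E_h\phi=G\phi$ on $X$ and*

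$$\|G\mathcal E_h\phi\|^2\le M_0\big(\|G\phi\|_X^2+\|\phi\|^2\big).$$

*(b) For $0<\eta<1$ and $h<h_0(\eta)$, every $\phi$ has an extension $\psi$ with $G\psi=G\phi$ on $X$ and*

$$\|G\psi\|_Y^2\le(1+\eta)\|G\phi\|_X^2+\frac{M_0}{\eta}\,j(G\phi)+M_\eta\|\phi\|^2.$$

We call $\tau\ge0$ *admissible* if

$$\kappa<1/M_0\qquad\text{or}\qquad\tau\ge M_0/(1-\kappa).\tag{4.4}$$

**Lemma 4.3.** *Let $\tau$ be admissible. If $u_h\in\mathcal N(A_h)$, $u_h\rightharpoonup0$ and $\Pi_hB_h^\tau u_h\to0$ along a sequence $h\to0$, then $u_h\to0$.*

*Proof.* We drop the index $h$ on functions. By (2.2), $u_+=G\phi_+$ and $u_-=G\phi$. The hypothesis says that $\langle B_h^\tau u,v\rangle\to0$ whenever $v_+$ and $v_-$ are bounded sequences of discrete gradients. Taking $(v_+,v_-)=(u_+,0)$ in (4.1) gives $u_+\to0$.

Since $G\phi\rightharpoonup0$, (4.3) gives $\|\phi\|\to0$. Taking $(v_+,v_-)=(0,G\phi)$ gives

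$$\|G\phi\|_X^2+\tau j(G\phi)=\kappa\|G\phi\|_Y^2+o(1).\tag{4.5}$$

Let $\psi$ be either extension from Lemma 4.2. The gradient $G(\phi-\psi)$ is bounded and vanishes on $X$. Using it as $v_-$ gives $\langle G\phi,G\phi-G\psi\rangle_Y\to0$. By the Cauchy–Schwarz inequality,

$$\|G\phi\|_Y^2\le\|G\psi\|_Y^2+o(1).\tag{4.6}$$

If $\kappa<1/M_0$, then (4.5), (4.6) and Lemma 4.2(a) give $\|G\phi\|_X\to0$. Otherwise, use Lemma 4.2(b) with $\eta=1-\kappa$. Since $1-\kappa(1+\eta)=(1-\kappa)^2$, we obtain

$$(1-\kappa)^2\|G\phi\|_X^2+\Big(\tau-\frac{\kappa M_0}{1-\kappa}\Big)j(G\phi)\le o(1),$$

and again $\|G\phi\|_X\to0$. In both cases $j(G\phi)\to0$, and (4.5) gives $\|G\phi\|_Y\to0$. ∎

### 4.4 Convergence of the eigenvalues

**Theorem 4.1.** *Let $\partial\Omega$ be $C^2$, $k\notin\Lambda^*$, $\gamma>\gamma_*$ and $\gamma\ne\gamma_{**}$. Suppose that (1.1) is regular and that $\tau$ is admissible.*

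*(a) The nontrivial eigenvalues of (1.1) have finite algebraic multiplicities and no finite accumulation point.*

*(b) Let $O\subset\mathbb C$ be bounded and open, with no nontrivial eigenvalue of (1.1) on its boundary. For small $h$, the pair $(A_h,B_h^\tau)$ and (1.1) have equally many nontrivial eigenvalues in $O$, counted with algebraic multiplicity. The sums of the corresponding root subspaces of $F_h$ converge to that of $F$ in the gap metric of $L^2$.*

*(c) If $\omega\ne0$ is not an eigenvalue of (1.1), then $(A_h-\omega B_h^\tau)^{-1}$ is uniformly bounded for small $h$ and converges strongly to $(\mathcal A-\omega\mathcal B)^{-1}$.*

*Proof.* Let $F(\omega_0)$ be injective. By Lemma 4.1, $F_h(\omega_0)\to F(\omega_0)$ strongly, and the adjoints converge strongly too.

We claim that $F_h(\omega_0)$ is bounded below, uniformly for small $h$. If not, there are unit vectors $u_h$ with $F_h(\omega_0)u_h\to0$ along a sequence $h\to0$. Every weak limit point lies in $\mathcal N(F(\omega_0))$, so $u_h\rightharpoonup0$. Lemma 4.1 gives $R_hB_h^\tau u_h\to0$. Hence

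$$(I-\Pi_h)u_h+\Pi_hB_h^\tau u_h\to0.$$

The two terms are orthogonal, so each tends to zero. Lemma 4.3 now applies to $\Pi_hu_h$ and gives $u_h\to0$, a contradiction.

Since $F_h(\omega_0)-I$ has finite rank, the inverses $F_h(\omega_0)^{-1}$ exist and are uniformly bounded. Passing to the limit shows that $F(\omega_0)$ and its adjoint are bounded below. Thus $F(\omega_0)$ is invertible, and $F_h(\omega_0)^{-1}\to F(\omega_0)^{-1}$ strongly. Taking $\omega_0=\omega$ and using (4.2) proves (c).

By Lemma 4.1,

$$T_h:=F_h(\omega_0)^{-1}R_hB_h^\tau\ \longrightarrow\ T:=F(\omega_0)^{-1}R\mathcal B$$

in norm, and $T$ is compact. Moreover,

$$F_h(\omega)=F_h(\omega_0)\big(I-(\omega-\omega_0)T_h\big),$$

and likewise for $F$. So the nontrivial eigenvalues correspond, under $\omega\mapsto1/(\omega-\omega_0)$, to the nonzero eigenvalues of $T_h$ and $T$, with the same root subspaces. This gives (a). Under norm convergence, the Riesz projections along a contour in the resolvent set of $T$ converge in norm. This gives (b). ∎

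It remains to check regularity. The first assertion below rests on the classical fact that the plasmonic contrasts of a smooth interface accumulate only at $-1$; see [10, 13]. We include a proof for the Bloch setting.

**Theorem 4.2.** *Let $\partial\Omega$ be $C^2$ and $k\notin\Lambda^*$. The values $\gamma\in(\gamma_*,\infty)\setminus\{\gamma_{**}\}$ at which $F(0)$ is not injective form a finite set or a sequence tending to $\gamma_{**}$. At all other values in this range, (1.1) is regular.*

*In particular, there is $\gamma_1>\gamma_*$, independent of $h$, such that Theorem 4.1 holds with $\tau=0$ for every $\gamma\in(\gamma_*,\gamma_1)$. For each such $\gamma$, a fixed disk about the origin contains no nontrivial eigenvalue of $(A_h,B_h^0)$ when $h$ is small.*

*Proof.* Let $\Omega_X$ and $\Omega_Y$ be the sides of the interface corresponding to $X$ and $Y$. The equation $F(0)u=0$ means that $u=\Pi u$ and $\Pi\mathcal Bu=0$. Then $u_+=0$ and $u_-=\nabla\phi$, where

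$$\langle\nabla\phi,\nabla\psi\rangle_{\Omega_X}=\kappa\langle\nabla\phi,\nabla\psi\rangle_{\Omega_Y}\quad\text{for all Bloch functions }\psi\in H^1.\tag{4.7}$$

Consider infinitely many distinct such values of $\gamma$ on one side of $\gamma_{**}$, with solutions normalized by $\|\nabla\phi\|=1$. By (4.7), the gradients belonging to different $\kappa$ are orthogonal. Hence they tend weakly to zero, and $\|\phi\|\to0$. Taking $\psi=\phi$ gives

$$\|\nabla\phi\|_{\Omega_X}^2=\kappa\|\nabla\phi\|_{\Omega_Y}^2,\qquad\|\nabla\phi\|_{\Omega_Y}^2\ge\tfrac12.$$

Now take $\psi=\phi-\mathcal E\phi$, with the reflection operator $\mathcal E$ of (A.1). This gives

$$\|\nabla\phi\|_{\Omega_Y}^2\le\|\nabla\mathcal E\phi\|_{\Omega_Y}^2\le(1+\eta)\kappa\|\nabla\phi\|_{\Omega_Y}^2+o(1).$$

Since $\eta>0$ is arbitrary, $\kappa\to1$, that is, $\gamma\to\gamma_{**}$.

As $\gamma\downarrow\gamma_*$ we have $\kappa\to0$, so $\tau=0$ is admissible by (4.4). The last assertion is Theorem 4.1(b) for a small disk about $0$. ∎

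## 5 Conclusions

Beyond the critical chirality, every consistent local discretization of a homogeneous Pasteur medium has spurious zero, infinite, or nonreal eigenvalues. The choice among these defects matters. The standard scheme violates (Z), and its resolvent is unbounded at every frequency as $h\to0$. The shifted scheme satisfies (Z) and (I). It must therefore have purely imaginary eigenvalues in its symbol, but the corresponding frequencies escape to infinity. For crystals with $C^2$ interfaces, its spectrum converges under the hypotheses of Theorem 4.1.

We have not obtained convergence rates or treated interfaces with edges, and we report no numerical experiments. For a medium with an interface, Theorem 3.4 proves instability, but it does not locate nonreal eigenvalues of the finite matrices.

## Appendix A. Proof of Lemma 4.2

If the interface is empty, the lemma is trivial. Otherwise, let $d$ be the signed distance to $\partial\Omega$, positive in $\Omega_X$. Nodes with $d>0$ belong to $X$, and $d\ge0$ on $X$.

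The function $d$ is $C^2$ in a collar $|d|<2\delta$. There the reflection $\varrho(x)=x-2d(x)\nabla d(x)$ is a $C^1$ involution whose derivative is orthogonal on $\partial\Omega$. Compose a function on $\Omega_X$ with $\varrho$ and multiply by a cutoff supported in a thin collar. For each $\eta>0$, this gives an extension operator $\mathcal E$ from $H^1(\Omega_X)$ to $H^1$ with

$$\|\mathcal Ef\|\le M\|f\|_{\Omega_X},\qquad\|\nabla\mathcal Ef\|_{\Omega_Y}^2\le(1+\eta)\|\nabla f\|_{\Omega_X}^2+M_\eta\|f\|_{\Omega_X}^2.\tag{A.1}$$

All maps and cutoffs are chosen compatibly with lattice translations, so they preserve the Bloch condition.

**Step 1: short paths.** Fix an integer $r$. For small $h$, any $x,y\in X$ with $|x-y|\le rh$ are joined by a grid path in $X$ whose number of edges is bounded in terms of $r$.

Indeed, if $d(x)>rh$, any shortest grid path will do. Otherwise, since $1/\sqrt3>1/2$, there is $e\in\{\pm e_1,\pm e_2,\pm e_3\}$ with $e\cdot\nabla d\ge1/2$ on a ball of fixed radius about $x$. Move both nodes $2r+1$ steps along $e$. They remain in $X$, and the first case then applies.

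**Step 2: proof of (a).** Call $[x,x+he_\ell]$ an *$X$-edge* if $x\in X$, and let $X^+$ be the set of endpoints of $X$-edges. The values of $G\phi$ on $X$ are exactly the difference quotients along $X$-edges.

Define $\pi(y)=y$ on $X^+$. For any other node with $d(y)>-\delta$, let $\pi(y)$ be a node nearest to $\varrho(y)+h\nabla d(y)$. This node lies in $X$.

The map $\pi$ is within $2h$ of the folding map that equals the identity on $\{d\ge0\}$ and $\varrho$ on $\{-\delta<d<0\}$. Therefore $\pi$ sends neighbors to nodes at distance at most $Mh$, and each node has a bounded number of preimages. By Step 1, the images of two neighbors are joined by a bounded number of $X$-edges. Each $X$-edge occurs in a bounded number of these paths.

Let $\zeta$ be a fixed Lipschitz cutoff, equal to $1$ for $d\ge-\delta/3$ and to $0$ for $d\le-2\delta/3$. Put $\mathcal E_h\phi=\zeta\cdot(\phi\circ\pi)$. This equals $\phi$ on $X^+$, so the gradients agree on $X$. The discrete product rule and the Cauchy–Schwarz inequality along the paths give (a).

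**Step 3: an approximate extension with the sharp constant.** Let $\tilde\phi$ be the trilinear interpolant of $\phi$, so that $\|\tilde\phi\|\le\|\phi\|$. At almost every point, $\partial_\ell\tilde\phi$ is a convex combination of the values $(G\phi)_\ell(y)$ at four vertices $y$ of the surrounding mesh cube. The weight of each node has integral $h^3$. Where $d>2h$, these vertices lie in $X$. Jensen's inequality gives

$$\|\nabla\tilde\phi\|_{\{d>2h\}}\le\|G\phi\|_X.\tag{A.2}$$

Fix a periodic $C^1$ vector field $\nu$ that equals $\nabla d$ on $\{|d|<\delta\}$, and put $\Phi(x)=x+5h\nu(x)$. For small $h$, this is a diffeomorphism with $D\Phi=I+O(h)$. It maps $\{d\ge-2h\}$ into $\{d>2h\}$. Apply (A.1) with $\eta'=\eta/5$, and define

$$w=\Big(\mathcal E\big[(\tilde\phi\circ\Phi)|_{\Omega_X}\big]\Big)\circ\Phi.$$

Then $w=\tilde\phi\circ\Phi\circ\Phi$ on $\{d\ge-2h\}$, and $\|w\|\le M\|\phi\|$.

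Let $\psi_0(x)$ be the mean of $w$ over the cube of side $h$ centered at the node $x$. Then $(G\psi_0)_\ell(x)$ is the mean of $\partial_\ell w$ against a probability density supported within distance $2h$ of $x$. The sum of these densities over all nodes is $h^{-3}$. Jensen's inequality, (A.1) and (A.2) give $\|\psi_0\|\le M\|\phi\|$ and

$$\|G\psi_0\|^2\le\|\nabla w\|^2\le(1+Mh)(2+\eta')\|G\phi\|_X^2+M_\eta\|\phi\|^2.\tag{A.3}$$

**Step 4: correction on $X$.** For $x\in X$, the density in Step 3 is supported in $\{d\ge-2h\}$. On that set,

$$\partial_\ell w=(\partial_\ell\tilde\phi)\circ\Phi\circ\Phi+O(h)\,|\nabla\tilde\phi|\circ\Phi\circ\Phi.$$

Hence $(G\psi_0)_\ell(x)$ is a convex combination of values $(G\phi)_\ell(y)$ with $y\in X$ and $|y-x|\le Mh$, plus a remainder. By Jensen's inequality and (A.2), the remainder has norm at most $Mh\|G\phi\|_X$ on $X$. Writing each difference $(G\phi)_\ell(y)-(G\phi)_\ell(x)$ as a sum along a path from Step 1, we obtain

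$$\|G(\phi-\psi_0)\|_X^2\le M\big(j(G\phi)+h^2\|G\phi\|_X^2\big).\tag{A.4}$$

This constant $M$ does not depend on $\eta$.

Set $\psi=\psi_0+\mathcal E_h(\phi-\psi_0)$. Then $G\psi=G\phi$ on $X$, and

$$\|G\psi\|^2\le(1+\eta')\|G\psi_0\|^2+(1+1/\eta')\|G\mathcal E_h(\phi-\psi_0)\|^2.$$

Insert (A.3), part (a) and (A.4), and note that $(1+\eta')(2+\eta')<2+4\eta'$. For $h<h_0(\eta)$, this yields

$$\|G\psi\|^2\le(2+\eta)\|G\phi\|_X^2+\frac M\eta\,j(G\phi)+M_\eta\|\phi\|^2.$$

Subtracting $\|G\psi\|_X^2=\|G\phi\|_X^2$ proves (b). We take $M_0$ large enough for both parts and both choices of $X$. ∎
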